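# Exact Mixing Thresholds for the Grenander Estimator, with a Financial Application

Claude

*Autonomous unpublished manuscript*

**Abstract**

Financial returns often have a unimodal marginal density and slowly decaying serial dependence. We determine how fast a stationary process must mix for the Grenander estimator to behave as it does for independent data, at a point where the density has a nonzero derivative. Suppose that near this point the differences between the bivariate densities and the product of the marginals are bounded in the Hölder space $C^s$, $s\ge0$, uniformly in the lag. Put $a_s=(s+2)/(2s+1)$. A positive nonincreasing bound $r(k)$ on the strong mixing coefficients guarantees the Chernoff limit if and only if $r(k)=o(k^{-a_s})$. It guarantees the rate $n^{1/3}$ if and only if $r(k)=O(k^{-a_s})$. For slower polynomial bounds we find the exact worst-case rate. When $s\ge1$ the mixing coefficients need not be summable. For conditionally Gaussian returns with an independent volatility process, the mixing rate $o(k^{-1/2})$ suffices at every point other than the mode.

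**Keywords:** Unimodal density, Stationary process, Strong mixing, Chernoff distribution, Stochastic volatility.

## 1 Introduction

The distribution of asset returns is a basic input to pricing and risk management. Its density is usually unimodal but far from normal, which makes the estimator of Grenander (1956) attractive: it uses only the shape of the density and needs no bandwidth. For independent data it converges at the rate $n^{1/3}$ to Chernoff's distribution (Prakasa Rao, 1969; Groeneboom, 1985). Returns, however, are dependent, and the dependence in their volatility can decay very slowly. It is therefore useful to know how much dependence this limit can tolerate.

Anevski and Hössjer (2006) obtained the Chernoff limit for $\phi$-mixing sequences. Their conditions on the local empirical process, as restated in Anevski (2026, Lemma 2), are that $\sum_k k\phi(k)^{1/2}<\infty$ and that the local sup-distances between the bivariate densities and the product density are summable. They also studied long-range dependent functions of Gaussian sequences, for which other limits arise. Seo and Otsu (2018) developed cube root asymptotics for general M-estimators under geometric $\beta$-mixing. For kernel estimators with bounded bivariate densities, asymptotic normality is classical at strong mixing rates of about $k^{-2}$ (Robinson, 1983; Bosq, Merlevède and Peligrad, 1999). Jeng and Mykland (2008, Theorem 2) stated the Chernoff limit for time reversible processes whose strong mixing coefficients satisfy $\sum_k\alpha(k)<\infty$.

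In this paper we find the exact condition. It depends on the smoothness $s$ of the bivariate densities near the point of estimation, measured uniformly in the lag, and it is
$$\alpha(k)=o\big(k^{-(s+2)/(2s+1)}\big).$$
The exponent is $2$ for bounded densities and $1$ for Lipschitz densities, and it decreases to $1/2$ as $s$ grows. No reversibility is needed, and the mode may be replaced by any consistent estimator. The case $s=0$ already contains the $\phi$-mixing result above. The case $s=1$ gives the conclusion of Jeng and Mykland under a weaker mixing condition than theirs. Our counterexamples for $s<1$ show that their theorem is false without a further assumption on the bivariate densities.

Two ideas lead to these exponents. First, dependence at very long lags may inflate the variance of a local count but cannot affect its limit law, so we compute variances only within blocks. Second, a recursion on characteristic functions shows that, under any polynomial mixing rate, a bound on pairwise covariances forces the block sums to satisfy a Lindeberg condition.

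Section 2 defines the estimator, gives a general limit theorem and derives the exact thresholds. Section 3 treats stochastic volatility models, and Section 4 concludes. All proofs are in the Appendix.

## 2 Method and asymptotic results

Let $X_1,\dots,X_n$ have common density $f$ and distribution function $F$, and let $F_n$ be the empirical distribution function. We work to the right of the mode $m_0$; the left side is handled by reflection. We assume throughout:

**(A1)** The density $f$ is nonincreasing on $(m_0,\infty)$ and has a derivative $f'(x)<0$ at the point $x>m_0$. The mode estimator $\hat m$ converges to $m_0$ in probability.

This implies $f(x)>0$. It covers a decreasing density on $[0,\infty)$, with $\hat m=m_0=0$. On the event $\hat m<x$, the Grenander estimator is the slope at $x$ of the least concave majorant of $F_n$ on $[\hat m,\infty)$:
$$\hat f_n(x)=\sup_{v>x}\ \inf_{\hat m\le u<x}\frac{F_n(v)-F_n(u)}{v-u}.\tag{2.1}$$
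Let $W$ be a standard two-sided Brownian motion with $W(0)=0$, and let $Z$ be the location of the maximum of $W(t)-t^2$. The benchmark is the following result of Prakasa Rao (1969).

**Lemma 2.1** *If the observations are independent, (A1) holds and $\hat m=m_0$, then*
$$n^{1/3}\left|\tfrac12 f(x)f'(x)\right|^{-1/3}\big(\hat f_n(x)-f(x)\big)\xrightarrow{L}2Z.\tag{2.2}$$

### 2.1 Asymptotic results for a strongly mixing process

From now on $(X_t)_{t\in\mathbb Z}$ is strictly stationary, with mixing coefficients
$$\alpha(k)=\sup\big\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge k)\big\}.$$
Let $U=[x-\delta_0,x+\delta_0]\subset(m_0,\infty)$, where $\delta_0\le1/2$ is so small that $f$ is bounded above and away from zero on $U$.

**(A2)** For each $k\ge1$ the pair $(X_0,X_k)$ has a density $f_k$ on $U\times U$. The functions $g_k(y,y')=f_k(y,y')-f(y)f(y')$ are bounded on $U\times U$, uniformly in $k$.

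Define
$$\gamma(k)=\sup_{l\ge k}\ \sup_{U\times U}|g_l|,\qquad \Gamma(m)=1+\sum_{k=1}^m\gamma(k),\qquad\Gamma(0)=1.$$
Since $\gamma$ is nonincreasing, $\Gamma(Mm)\le M\Gamma(m)$ for integers $M\ge1$. We use three conditions:
$$\alpha(m)=O(m^{-b})\quad\text{for some }b>0,\tag{2.3}$$
$$\alpha(m)\,\Gamma(m)^{1/q}=O(m)\quad\text{for a given }q\in[1/3,1),\tag{2.4}$$
$$\alpha(m)\,\Gamma(m)^3=o(m).\tag{2.5}$$
Condition (2.5) implies (2.4) with $q=1/3$. We may take $b\le1/2$, and we put
$$c=b/8,\qquad h=n^{-1/3},\qquad\rho_n=n^{-(1-q)/2},\qquad G_n=F_n-F.$$
Thus $\rho_n=h$ when $q=1/3$. The letter $C$ denotes constants that do not depend on sample sizes, intervals or thresholds.

For an interval $J\subset U$, let
$$S_\ell(J)=\sum_{t=1}^\ell\big(1\{X_t\in J\}-P(X_0\in J)\big).$$
If $J$ and $J'$ have lengths $v$ and $v'$, summing covariances gives
$$\big|\mathrm{Cov}(S_\ell(J),S_\ell(J'))-\ell P(X_0\in J\cap J')\big|\le C\ell vv'\,\Gamma(\ell-1).\tag{2.6}$$
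So $v\Gamma(\ell-1)$ bounds the relative excess variance of a block. The first lemma says that, up to a small error, the same quantity bounds the share of the variance carried by large values.

**Lemma 2.2** *Assume (A1), (A2) and (2.3). Let $J\subset U$ have length $v$, and suppose that $\chi=v\Gamma(\ell-1)\le1$. Then*
$$E\Big[S_\ell(J)^2\,1\big\{S_\ell(J)^2>9v^{-3c}(1+\ell v)\big\}\Big]\le C\ell v\,\big(\chi+v^c\log(2\ell)\big).$$

Recursions over geometrically growing blocks are familiar for $\rho$-mixing sequences (Ibragimov, 1975). Deducing normality by comparing the variance with a functional of lower order is in the spirit of Dehling, Denker and Philipp (1986).

Next we choose the block length according to the size of the deviation.

**Lemma 2.3** *Assume (A1), (A2), (2.3) and (2.4). Let $J\subset U$ have length $v$, let $n\ge2$ and $\lambda\ge1$, and put $z=nv/\lambda^2$. Then*
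$$P(|S_n(J)|>\lambda)\le C\big\{z+n(v/\lambda)^{2/(1+q)}\big\}.\tag{2.7}$$
*If moreover $q=1/3$, $v\ge1/n$ and $\lambda\ge n^{1/3-c}$, then*
$$P(|S_n(J)|>\lambda)\le C\big\{z^2+zv^c\log n+n(v/\lambda)^{3/2}\big\}.\tag{2.8}$$

Every term of (2.8) is of order higher than one in $v$, which is what chaining requires. Write $\mathrm{osc}_n(I)=\sup_{y,y'\in I}|G_n(y)-G_n(y')|$.

**Lemma 2.4** *Assume (A1), (A2), (2.3) and (2.4). For all large $n$, all closed intervals $I\subset U$ of length $u\ge1/n$ and all $\eta\ge n^{-2/3-c/2}$,*
$$P(\mathrm{osc}_n(I)>\eta)\le C\big\{(\rho_nu/\eta)^{2/(1+q)}+z\log^5n\big\},\qquad z=\frac{u}{n\eta^2}.$$
*If $q=1/3$, the term $z\log^5n$ may be replaced by $z^2+zu^c\log n$.*

These lemmas give the limit of the local empirical process
$$W_n(t)=n^{2/3}\{G_n(x+th)-G_n(x)\}.$$

**Theorem 1** *Assume (A1), (A2), (2.3) and (2.5). For every $M>0$, the process $W_n$ converges weakly to $f(x)^{1/2}W$ in the supremum norm on $[-M,M]$.*

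Lemma 2.4 also shows that observations far from $x$ do not affect (2.1). This leads to the general result.

**Theorem 2** *Assume (A1), (A2) and (2.3).*

*(i) If (2.4) holds, then $\hat f_n(x)-f(x)=O_P(n^{-(1-q)/2})$.*

*(ii) If (2.5) holds, then the Chernoff limit (2.2) holds.*

For example, if $\Gamma(m)=O(m^{1/3})$, then any polynomial mixing rate gives (2.2).

### 2.2 Exact mixing thresholds

For $s>0$, let $\nu$ be the largest integer strictly smaller than $s$. The $C^s$ norm of a function is the sum of the supremum norms of its partial derivatives of order at most $\nu$ and the $(s-\nu)$-Hölder seminorms of those of order $\nu$. Thus $s=1$ means Lipschitz. For $s=0$ we use the supremum norm.

Smoothness makes $\gamma$ small when $\alpha$ is small. The case $s=1$ of the next lemma is in Bosq (1998, Chapter 1).

**Lemma 2.5** *If $\sup_k\|g_k\|_{C^s(U\times U)}<\infty$, then $\gamma(k)\le C\alpha(k)^{s/(s+2)}$ after $\delta_0$ is halved.*

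Let $r$ be a positive nonincreasing sequence. Let $\mathcal P(s,r)$ be the class of strictly stationary processes whose density satisfies (A1), and for which
$$\sup_k\|g_k\|_{C^s(U\times U)}<\infty\ \text{ for some }U,\qquad\alpha(k)\le r(k)\ \text{ for all }k\ge1.$$
A statement holds *on* $\mathcal P(s,r)$ if it holds for every process in the class and every consistent $\hat m$. Our main result is the following.

**Theorem 3** *Let $s\ge0$ and $a_s=(s+2)/(2s+1)$.*

*(i) The Chernoff limit (2.2) holds on $\mathcal P(s,r)$ if and only if $r(k)=o(k^{-a_s})$.*

*(ii) The bound $\hat f_n(x)-f(x)=O_P(n^{-1/3})$ holds on $\mathcal P(s,r)$ if and only if $r(k)=O(k^{-a_s})$.*

*(iii) Let $r(k)=k^{-a}$ with $0<a<a_s$, and put*
$$\kappa=\frac{a}{a+1}\cdot\frac{s+1}{s+2}.$$
*Then $\hat f_n(x)-f(x)=O_P(n^{-\kappa})$ on $\mathcal P(s,r)$, and $O_P$ cannot be replaced by $o_P$.*

*In each negative statement the counterexample can be taken time reversible, with an exponential marginal density, a known mode and $\beta$-mixing coefficients at most $r(k)$.*

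Take $s=1$. Since $\alpha$ is nonincreasing, $\sum_k\alpha(k)<\infty$ implies $k\alpha(k)\to0$. Hence the conclusion of Jeng and Mykland (2008, Theorem 2) is true when $f$ and the $f_k$ are Lipschitz near $x$ and $(x,x)$, uniformly in $k$. It remains true without reversibility and for rates such as $1/(k\log k)$, and it can fail at the rate $1/k$. For comparison, adding the bounds $\min\{h^2\alpha(k)^{1/3},\alpha(k)\}$ on the covariances over all lags gives the independent-data variance only when $\alpha(k)$ decays faster than $k^{-3/2}$.

Now take $s=0$ and $r(k)=k^{-3/2}$. Part (ii) gives a time reversible process with summable mixing coefficients for which even the rate $n^{1/3}$ fails. So the theorem of Jeng and Mykland is false as printed. Their variance calculation bounds $|P(A\mid B)-P(A)|$ by a strong mixing coefficient, which is not valid for rare events $B$.

Finally, the counterexamples at $r(k)=k^{-a_s}$ satisfy (2.4) with $q=1/3$. Therefore $o$ cannot be replaced by $O$ in (2.5).

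## 3 Density estimation for stochastic volatility returns

Consider log returns of the form
$$X_t=m_0+\sigma_t\varepsilon_t.\tag{3.1}$$
Here the $\varepsilon_t$ are independent standard normal variables, and $(\sigma_t)$ is a positive strictly stationary process independent of $(\varepsilon_t)$. Constant volatility gives the Black–Scholes model. In general the marginal density is a scale mixture of normal densities, so it is unimodal, and the sample median is a consistent estimator of $m_0$ when the volatility is mixing. Let $\alpha_\sigma$ be the strong mixing coefficient of $(\sigma_t)$.

**Corollary 1** *In model (3.1), let $x\ne m_0$ and let $\hat m$ be consistent. If $\alpha_\sigma(k)=o(k^{-1/2})$, then (2.2) holds. If $\alpha_\sigma(k)=O(k^{-a})$ with $0<a\le1/2$, then $\hat f_n(x)-f(x)=O_P(n^{-a/(a+1)})$.*

No moment condition on the volatility is needed.

As an example, take a duration model of the type studied by Parke (1999). Let $D_t$ be independent, identically distributed nonnegative integers with $P(D_t>k)$ of order $k^{-1-a}$. Regard $D_t$ as the length of a news episode that starts at time $t$, and let $\sigma_t$ be a positive function of the number of episodes running at time $t$. This number has autocovariances of order $k^{-a}$, so it has long memory when $a\le1$.

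Deleting the episodes that start at or before time $0$ makes $(\sigma_t)_{t\ge k}$ independent of the past, and changes it with probability at most $\sum_{i\ge k}P(D_0>i)$. Hence $\alpha_\sigma(k)=O(k^{-a})$. For every $a>1/2$, the estimator therefore has the same limit law as for independent returns.

## 4 Conclusion

For each degree $s$ of local smoothness of the bivariate densities, we have found the exact strong mixing rate that guarantees the Chernoff limit of the Grenander estimator, and the exact rate that guarantees cube root convergence. The critical exponent $(s+2)/(2s+1)$ ranges from $2$ down to $1/2$, so summability is neither necessary nor sufficient in general. The results are pointwise and concern points where the density has a nonzero derivative. They cover volatility models with long memory, but not estimation at the mode itself.

## 5 Appendix

We use two standard inequalities. If $Y$ and $Y'$ are bounded real functions of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$, then
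$$|\mathrm{Cov}(Y,Y')|\le4\alpha(k)\|Y\|_\infty\|Y'\|_\infty\tag{5.1}$$
(Hall and Heyde, 1980, Theorem A.5). If $Y_1,\dots,Y_k$ are real functions of successive blocks of observations at mutual distance at least $d$, then
$$\Big|Ee^{\mathrm it\sum_jY_j}-\prod_jEe^{\mathrm itY_j}\Big|\le16(k-1)\alpha(d)\tag{5.2}$$
(Volkonskii and Rozanov, 1959).

### 5.1 Proof of Lemma 2.2

Write $S_m=S_m(J)$, $p=P(X_0\in J)\le Cv$ and $\tau=v^c$. By (2.6), $\mathrm{Var}\,S_m\le Cmv$ for all $m\le\ell$. This proves the lemma when $v$ exceeds a fixed constant, so assume that $v$ is small.

Let $\ell_*=\lceil\tau/v\rceil$. If $\ell<4\ell_*$, put $j=0$. Otherwise let $j$ be the largest integer with $4^j\ell_*\le\ell$. For $0\le i\le j$, define
$$\ell_i=\lfloor4^{i-j}\ell\rfloor,\qquad t_i=2^{-i}\tau,\qquad\omega_i=E[1-\cos(t_iS_{\ell_i})],\qquad B=\tau^2\ell_0v.$$
Then $\ell_0v\le8\tau$, $B\le8\tau^3$, $t_i^2\ell_iv\le2B$ and $0\le\ell_{i+1}-4\ell_i\le3$. If $j\ge1$, then also $\ell_0\ge\tau/v$ and $B\ge\tau^3$.

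*The first scale.* Let $N=\#\{1\le t\le\ell_0:X_t\in J\}$. We have $1\{N=1\}\ge N-N(N-1)$ and
$$EN(N-1)\le\ell_0^2p^2+2\ell_0v^2\Gamma(\ell_0-1)\le C\ell_0v(\tau+\chi).$$
On $\{N=1\}$ we have $S_{\ell_0}=1-\ell_0p=1+O(\tau)$. Therefore
$$\omega_0\ge\big(\tfrac12\tau^2-C\tau^3\big)P(N=1)\ge\tfrac12\tau^2\ell_0p-CB(\tau+\chi).\tag{5.3}$$

*The recursion.* We claim that
$$\omega_{i+1}\ge\omega_i-C\tau B,\qquad0\le i<j.\tag{5.4}$$
Put $d=\lceil\tau^2\ell_i\rceil$. Since $\tau^2\ell_i\ge v^{3c-1}\ge1$, we have $d\le2\tau^2\ell_i$. By (2.3) and $b(1-3c)\ge4c$,
$$\alpha(d)\le Cv^{b(1-3c)}\le C\tau^4\le C\tau B.$$
For $k=1,\dots,4$, let $Y_k=S_{k\ell_i-d}-S_{(k-1)\ell_i}$, and let $Y=Y_1+\dots+Y_4$. Both $S_{\ell_{i+1}}-Y$ and $S_{\ell_i}-Y_1$ have $L^2$ norm at most $C\tau(\ell_iv)^{1/2}$. The inequality $|\cos y-\cos y'|\le\frac12|y-y'||y+y'|$ and the Cauchy–Schwarz inequality give
$$\big|\omega_{i+1}-E[1-\cos(t_{i+1}Y)]\big|+\big|\omega_i-E[1-\cos(t_iY_1)]\big|\le C\tau B.$$
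Let $\varphi=E\exp(\mathrm it_{i+1}Y_1)$. Since $Y_1$ is centered, $|1-\varphi|\le CB$. By (5.2),
$$E[1-\cos(t_{i+1}Y)]\ge1-\mathrm{Re}\,\varphi^4-48\alpha(d)\ge4(1-\mathrm{Re}\,\varphi)-CB^2-C\tau B.$$
Finally, $4(1-\cos(y/2))\ge1-\cos y$ for all real $y$, so $4(1-\mathrm{Re}\,\varphi)\ge E[1-\cos(t_iY_1)]$. This proves (5.4).

*Comparison with the variance.* We have $t_j^2\ell\le\tau^2\ell_0(1+\tau)$. Indeed, $t_j^2\ell=\tau^2\ell_0$ if $j=0$, and $1/\ell_0\le v/\tau\le\tau$ if $j\ge1$. Hence (2.6) gives
$$\tfrac12t_j^2\,\mathrm{Var}\,S_\ell\le\tfrac12\tau^2\ell_0p+CB(\tau+\chi).$$
Let $\psi(y)=y^2/2-1+\cos y$. By (5.3), (5.4) and $B\le t_j^2\ell v$,
$$E\psi(t_jS_\ell)=\tfrac12t_j^2\,\mathrm{Var}\,S_\ell-\omega_j\le Ct_j^2\ell v\,\{\chi+(j+1)\tau\}.$$
The function $\psi$ is nonnegative, and $\psi(y)\ge y^2/4$ for $|y|\ge3$. Also $j+1\le C\log(2\ell)$ and
$$(3/t_j)^2=9\cdot4^j\tau^{-2}\le9\tau^{-3}(1+\ell v).$$
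The lemma follows. ∎

### 5.2 Proof of Lemma 2.3

For $T\ge1$, let $L(T)$ be the least $m\ge1$ with $T\alpha(m)\le m$. If $L(T)\ge2$, then $m=L(T)-1$ satisfies $m/\alpha(m)<T$. So (2.3) and (2.4) give
$$\frac{\alpha(L(T))}{L(T)}\le\frac1T,\qquad\Gamma(L(T)-1)\le CT^q,\qquad L(T)\le CT^{1/(1+b)}.\tag{5.5}$$
Take $T=(\lambda/v)^{2/(1+q)}$, $L=\min\{n,L(T)\}$ and $\chi=v\Gamma(L-1)$. Then
$$z\chi\le Cn(v/\lambda)^2T^q=Cn/T,\qquad n/T=n(v/\lambda)^{2/(1+q)}.\tag{5.6}$$

Cut $\{1,\dots,n\}$ into consecutive blocks of length $L$, the last one possibly shorter. Let $S$ be the part of $S_n(J)$ coming from the odd blocks, or from the even blocks. Let $S^*$ be the sum of independent copies of the corresponding block sums. By (5.2) and (5.5), the characteristic functions of $S$ and $S^*$ differ by at most $16n/T$. If $L=n$, they coincide.

The function $H(y)=(1-y^{-1}\sin y)^2$ is the Fourier transform of a signed measure of total variation at most $4$. It satisfies $H(y)\le C\min(1,y^4)$, and $H(y)\ge1/4$ for $|y|\ge2$. Consequently
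$$P(|S|>\lambda/2)\le4EH(4S/\lambda)\le CE\min\{1,(S^*/\lambda)^4\}+Cn/T.\tag{5.7}$$
By (2.6), $\mathrm{Var}\,S^*\le Cnv(1+\chi)$. Since $\min(1,y^4)\le y^2$, (2.7) follows from (5.6) and (5.7).

We turn to (2.8). If $\chi>1$, then $z\le Cn/T$ by (5.6), and (2.7) is enough. So let $\chi\le1$, and put $K^2=9v^{-3c}(1+Lv)$. Write each independent block sum $Y$ as $Y'+Y''$, where $Y'$ and $Y''$ are the centered versions of $Y1\{|Y|\le K\}$ and $Y1\{|Y|>K\}$. Independence and Lemma 2.2 give
$$E\Big(\sum Y'\Big)^4\le C(nv)^2+CK^2nv,\qquad E\Big(\sum Y''\Big)^2\le Cnv(\chi+v^c\log n).$$
Since $\min\{1,(y+y')^4\}\le16y^4+4y'^2$, the right side of (5.7) is at most
$$C\{z^2+zK^2/\lambda^2+zv^c\log n+n/T\}.$$
It remains to show that $K^2/\lambda^2\le Cv^c$. As $v\ge1/n$,
$$K^2/\lambda^2\le9n^{3c}(\lambda^{-2}+zL/n).$$
Here $\lambda^{-2}\le n^{2c-2/3}\le n^{-4c}$. Also $L\le n$, $2(1+b)/3\le1$ and $T^{2/3}=\lambda/v=n/(z\lambda)$. So by (5.5),
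$$\frac{zL}n\le z\Big(\frac Ln\Big)^{2(1+b)/3}\le CzT^{2/3}n^{-2(1+b)/3}=\frac{Cn^{1/3-2b/3}}\lambda\le Cn^{-4c}.$$
Thus $K^2/\lambda^2\le Cn^{-c}\le Cv^c$. ∎

### 5.3 Proof of Lemma 2.4

Let $y_0$ be the left endpoint of $I$. At level $l\ge0$, divide $I\setminus\{y_0\}$ into $2^l$ half-open cells of length $v_l=2^{-l}u$. Let $R$ be the least $l$ with $v_l\sup_Uf\le\eta/4$, and put $\lambda_l=n\eta/\{16(l+1)^2\}$. For large $n$ we have $R\le C\log n$, and for all $l\le R$ we have $v_l\ge1/n$ and $\lambda_l\ge n^{1/3-c}$.

Suppose that $|S_n(J)|\le\lambda_l$ for every cell $J$ of every level $l\le R$. An interval $(y_0,y]\subset I$ is a disjoint union of at most one cell from each level and a subinterval $J'$ of a cell $J$ of level $R$. By monotonicity,
$$|S_n(J')|\le|S_n(J)|+nP(X_0\in J)\le\lambda_R+n\eta/4.$$
Hence $n|G_n(y)-G_n(y_0)|\le\sum_l\lambda_l+\lambda_R+n\eta/4<n\eta/2$, and so $\mathrm{osc}_n(I)\le\eta$.

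We now sum Lemma 2.3 over all cells. Put $z_l=nv_l/\lambda_l^2=256\,z\,2^{-l}(l+1)^4$. Since $2/(1+q)>1$,
$$\sum_l2^ln(v_l/\lambda_l)^{2/(1+q)}\le C(\rho_nu/\eta)^{2/(1+q)}.$$
Moreover,
$$\sum_{l\le R}2^lz_l\le Cz\log^5n,\qquad\sum_l2^lz_l^2\le Cz^2,\qquad\sum_l2^lz_lv_l^c\le Czu^c.$$
The two assertions follow from (2.7) and (2.8), respectively. ∎

### 5.4 Proof of Theorem 1

*Block lengths.* Let $Q(T)=\Gamma(L(T))^3/T$, with $L(T)$ as in Section 5.2. We claim that $Q(T)\to0$ as $T\to\infty$. This is clear if $L(T)$ is bounded. Otherwise $m=L(T)-1\to\infty$, and (2.5) gives
$$\Gamma(L(T))^3\le8\Gamma(m)^3=o(m/\alpha(m))=o(T).$$
Choose integers $M_n\to\infty$ with $M_n\le\log n$ and $M_n^4\sup_{T\ge n}Q(T)\to0$. Put $d=L(nM_n)$ and $\ell=M_nd$. By (5.5), and since $1/(1+b)\le1-2b/3$, for large $n$
$$\frac{n\alpha(d)}d\le\frac1{M_n},\qquad\{h\Gamma(\ell)\}^3\le M_n^4Q(nM_n)\to0,\qquad\ell\le n^{1-b/2}.\tag{5.8}$$

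*Finite-dimensional distributions.* Fix $t_0<\dots<t_p$ and real numbers $\theta_1,\dots,\theta_p$. Put
$$J_i=(x+t_{i-1}h,\,x+t_ih],\qquad V_m=h\sum_i\theta_iS_m(J_i),\qquad\sigma^2=f(x)\sum_i\theta_i^2(t_i-t_{i-1}).$$
Then $V_n=\sum_i\theta_i\{W_n(t_i)-W_n(t_{i-1})\}$. By (2.6) and (5.8),
$$\mathrm{Var}\,V_m=(m/n)(\sigma^2+o(1))\quad\text{uniformly in }m\le2\ell.$$

Divide the sample into $k=\lfloor n/(\ell+d)\rfloor$ pairs, each a block of length $\ell$ followed by a block of length $d$, and a remainder. The remainder contributes variance $O(\ell/n)\to0$. Since $k\alpha(d)\to0$, (5.2) allows us to treat the short block sums as independent and, separately, the long block sums as independent. The independent short block sums have total variance $O(kd/n)\to0$. The independent long block sums have total variance tending to $\sigma^2$.

For $v=|J_i|$, (5.8) gives
$$h^2\cdot9v^{-3c}(1+\ell v)\le Cn^c(h^2+\ell/n)\to0.$$
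So for each $\epsilon>0$ and large $n$, Lemma 2.2 yields
$$k\,E\big[h^2S_\ell(J_i)^2\,1\{h|S_\ell(J_i)|>\epsilon\}\big]\le C\{h\Gamma(\ell)+h^c\log n\}\to0.$$
The Lindeberg condition thus holds for each $i$, and hence for the linear combination. Therefore $V_n\xrightarrow{L}N(0,\sigma^2)$. Since $W_n(0)=0$, the Cramér–Wold device gives convergence of the finite-dimensional distributions.

*Tightness.* Divide $[-M,M]$ into $2M/\delta$ intervals of length $\delta$. Apply Lemma 2.4 with $q=1/3$, $u=\delta h$ and $\eta=\epsilon h^2$, so that $z=\delta/\epsilon^2$. The probability that $W_n$ oscillates by more than $\epsilon$ on one of these intervals is at most
$$CM\big\{\delta^{1/2}\epsilon^{-3/2}+\delta\epsilon^{-4}+\epsilon^{-2}(\delta h)^c\log n\big\}.$$
This tends to zero as $n\to\infty$ and then $\delta\to0$. Weak convergence follows (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6). ∎

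### 5.5 Proof of Theorem 2

We use the peeling argument of Kim and Pollard (1990) and the switch relation of Groeneboom (1985). In part (ii) we take $q=1/3$.

*Localization.* Put $D=|f'(x)|/2$ and $R(y)=F(y)-F(x)-f(x)(y-x)$. The function $R$ is continuous, it is concave on $[m_0,\infty)$, and $R(y)=-(D+o(1))(y-x)^2$ as $y\to x$. So there are $c_0,\delta_1>0$ such that
$$R(y)\le-2c_0|y-x|\min\{|y-x|,1\},\qquad y\ge m_0-\delta_1.\tag{5.9}$$

For $M\ge1$, let $u_i=2^iM\rho_n$ and $I_i=U\cap[x-u_i,x+u_i]$, for those $i\ge0$ with $u_i\le2\delta_0$. Apply Lemma 2.4 to $I_i$ with $\eta=c_0u_i^2/4$, so that $z\le C(h/u_i)^3$. The probability that $\mathrm{osc}_n(I_i)>c_0u_i^2/4$ for some $i$ is at most $C\sum_i(2^iM)^{-2/(1+q)}$ plus
$$\begin{cases}C\sum_i(2^iM)^{-3}(h/\rho_n)^3\log^5n,&q>1/3,\\[2pt] C\sum_i\big\{(2^iM)^{-6}+(2^iM)^{c-3}h^c\log n\big\},&q=1/3.\end{cases}$$
In both cases the bound tends to zero as $n\to\infty$ and then $M\to\infty$. Outside this event,
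$$|G_n(y)-G_n(x)|\le c_0\max\{|y-x|,M\rho_n\}^2,\qquad y\in U.$$

A mixing process is ergodic, so $\sup_y|G_n(y)|\to0$ almost surely. This controls $y\notin U$. Also $m_0-\delta_1\le\hat m\le(m_0+x)/2$ with probability tending to one. Put $R_n(y)=F_n(y)-F_n(x)-f(x)(y-x)$. Combining these facts with (5.9), we obtain a constant $C_0$ and events $\Omega_{n,M}$, with $\lim_M\liminf_nP(\Omega_{n,M})=1$, on which
$$\begin{aligned}R_n(y)&\le-c_0M\rho_n|y-x|&&\text{if }y\ge\hat m\text{ and }|y-x|\ge M\rho_n,\\ |R_n(y)|&\le C_0(M\rho_n)^2&&\text{if }|y-x|\le M\rho_n.\end{aligned}\tag{5.10}$$

*The switch relation.* For real $\theta$, let $A_n^+(\theta)$ and $A_n^-(\theta)$ be the suprema of $R_n(y)-\theta\rho_n(y-x)$ over $y>x$ and over $\hat m\le y<x$. Directly from (2.1),
$$\{A_n^+(\theta)>A_n^-(\theta)\}\subset\{\hat f_n(x)>f(x)+\theta\rho_n\}\subset\{A_n^+(\theta)\ge A_n^-(\theta)\}.\tag{5.11}$$

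*Part (i).* Take $\theta=3C_0M$. On $\Omega_{n,M}$, (5.10) gives $A_n^+(\theta)\le C_0(M\rho_n)^2$. Evaluating at $y=x-M\rho_n$ gives $A_n^-(\theta)\ge2C_0(M\rho_n)^2$. In the same way, $A_n^+(-\theta)>A_n^-(-\theta)$. By (5.11), $|\hat f_n(x)-f(x)|\le3C_0M\rho_n$ on $\Omega_{n,M}$.

*Part (ii).* Fix $\theta$ and let $M>|\theta|/c_0$. On $\Omega_{n,M}$, the function $R_n(y)-\theta h(y-x)$ is negative for $y\ge\hat m$ with $|y-x|\ge Mh$. Almost surely it tends to zero as $y\to x$. Hence both suprema may be restricted to $|y-x|\le Mh$. By Theorem 1,
$$h^{-2}R_n(x+th)-\theta t\quad\text{converges weakly to}\quad Y(t)=f(x)^{1/2}W(t)-Dt^2-\theta t$$
on $[-M,M]$. Letting $M\to\infty$, we see that $h^{-2}(A_n^+(\theta),A_n^-(\theta))$ converges in law to $(\sup_{t>0}Y(t),\sup_{t<0}Y(t))$.

These two suprema are almost surely positive and attained. They are almost surely different, because $Y$ has a unique maximizer (Kim and Pollard, 1990, Lemma 2.6). By stationarity of Brownian increments and scaling, the maximizer is distributed as $f(x)^{1/3}D^{-2/3}Z-\theta/(2D)$. So (5.11) gives
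$$P\big(n^{1/3}(\hat f_n(x)-f(x))>\theta\big)\to P\big(2\{f(x)D\}^{1/3}Z>\theta\big),$$
which is (2.2). ∎

### 5.6 Proof of Lemma 2.5

There is nothing to prove for $s=0$. For $s>0$, take a bounded function $K$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\nu$. Put $K_w=w^{-1}K(\cdot/w)$. Let $y,y'$ be within $\delta_0/2$ of $x$, and let $w\le\delta_0/2$.

By Taylor's formula, $g_k(y,y')$ differs by at most $Cw^s$ from
$$\iint K_w(u-y)K_w(u'-y')g_k(u,u')\,du\,du'=\mathrm{Cov}\big(K_w(X_0-y),K_w(X_k-y')\big).$$
By (5.1), the covariance is at most $C\alpha(k)w^{-2}$ in absolute value. Take $w=(\delta_0/2)\alpha(k)^{1/(s+2)}$, or let $w\to0$ if $\alpha(k)=0$. Since $\alpha$ is nonincreasing, the bound on $\gamma(k)$ follows. ∎

### 5.7 Proof of Theorem 3

**Sufficiency.** Suppose that $\alpha(k)=O(k^{-a})$ with $0<a\le a_s$. Then $as/(s+2)<1$, and Lemma 2.5 gives $\Gamma(m)=O(m^{1-as/(s+2)})$. Hence (2.4) holds with
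$$q=\frac{1-as/(s+2)}{1+a}\in[1/3,1),\qquad\frac{1-q}2=\frac{a(s+1)}{(a+1)(s+2)}.$$
For $a=a_s$ we have $q=1/3$ and $\Gamma(m)^3=O(m^{1+a_s})$. So (2.5) holds when $\alpha(k)=o(k^{-a_s})$. All the positive statements now follow from Theorem 2.

**Necessity.** We superpose independent mechanisms on widely separated scales, a pattern familiar from counterexamples to mixing central limit theorems (Herrndorf, 1983; Bradley, 2007). At scale $j$, the process occasionally spends $L_j$ consecutive steps in a window of width about $w_j$ near $x$.

*Step 1: construction.* By translation, take $x=1$ and $\hat m=m_0=0$. Let $f(y)=e^{-y}$ on $[0,\infty)$ and $U=[1/2,3/2]$. In each negative statement, $\limsup_kk^{a_s}r(k)>0$. In (i) and (ii) we replace $r(k)$ by $\min\{r(k),k^{-1/4}\}$, which does not change this upper limit. So we may assume that $r(k)\to0$.

We choose integers $L_1<L_2<\dots$ along which the upper limit is attained, and put
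$$\pi_j=r(L_j)/4,\qquad w_j=\pi_j^{1/(s+2)},\qquad Q_j=L_j\pi_j^{1/a_s}.$$
Then $\liminf_jQ_j>0$, and $Q_j\to\infty$ in case (ii). We take $L_1$ large and make the sequence so sparse that, for $j\ge2$,
$$H_j^2\,(w_j+L_j^{-1/15})\le2^{-j},\qquad\text{where }H_j=j+L_{j-1}+1/\pi_{j-1}.\tag{5.12}$$
In particular, $w_j\le w_{j-1}/4$ and $\pi_j\le\pi_{j-1}/4$.

Let $\xi_t^{(j)}$, $j\ge1$, $t\in\mathbb Z$, be independent Bernoulli variables with means $\pi_j/L_j$. Call level $j$ *active* at time $t$ if $\xi_u^{(j)}=1$ for some $u\in(t-L_j,t]$. This has probability at most $\pi_j$. Let $\Lambda_t$ be the largest active level, or $0$ if there is none. Put $p_j=P(\Lambda_t=j)$, so that $p_j\le\pi_j$ for $j\ge1$.

Fix a $C^\infty$ probability density $\phi$ supported in $[-1,1]$. If $s>0$, take it constant and positive on $[-1/2,1/2]$. If $s=0$, take it supported in $[1/2,1]$. Define
$$\phi_j(y)=\frac1{w_j}\phi\Big(\frac{y-x}{w_j}\Big)\quad(j\ge1),\qquad\phi_0=\frac1{p_0}\Big(f-\sum_{j\ge1}p_j\phi_j\Big).$$
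We have $\sum_jp_j\phi_j\le Cw_1$. So for large $L_1$ all $\phi_j$ with $j\ge1$ are supported in $U$, and $\phi_0$ is a probability density bounded by $2$.

Given $(\Lambda_t)$, let the $X_t$ be independent with densities $\phi_{\Lambda_t}$. The process $(X_t)$ is stationary with marginal density $f$. It is time reversible, because the activity indicators of the different levels are independent moving maxima of i.i.d. sequences.

*Step 2: mixing.* Generate $X_t$ from $\Lambda_t$ and an independent uniform variable. Setting all $\xi_u^{(j)}$ with $u\le0$ equal to zero makes $(X_t)_{t\ge k}$ independent of $(X_t)_{t\le0}$. It changes $(X_t)_{t\ge k}$ with probability at most $\sum_{j:L_j>k}\pi_j\le r(k)/2$. Hence the joint law of past and future is within total variation distance $r(k)$ of the product of their laws. That is, $\alpha(k)\le\beta(k)\le r(k)$.

*Step 3: smoothness.* For $k\ge1$,
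$$g_k=\sum_{i,j\ge1}c_{ij}\,(\phi_i-\phi_0)\otimes(\phi_j-\phi_0),\qquad c_{ij}=P(\Lambda_0=i,\Lambda_k=j)-p_ip_j.$$
We have $|c_{jj}|\le\pi_j$. Since different levels are independent, $|c_{ij}|\le\pi_i\pi_j$ for $i\ne j$. Also $\pi_j\|\phi_j\|_{C^s}\le Cw_j$ is summable, so $\|\phi_0\|_{C^s(U)}<\infty$. It follows that all terms of $g_k$, apart from $\sum_jc_{jj}\phi_j\otimes\phi_j$, have $C^s$ norms with a sum bounded uniformly in $k$.

Consider the remaining series. If $s=0$, its terms are uniformly bounded and have disjoint supports. If $s>0$, the derivatives of order $i$ of its $j$th term are bounded by $Cw_j^{s-i}$, which is summable for $i\le\nu$. There are two cases for the Hölder seminorm.

- If $s-\nu<1$, a derivative of order $\nu$ changes over a distance $\delta$ by at most $C\sum_j\min\{w_j^{s-\nu},\delta w_j^{s-\nu-1}\}\le C\delta^{s-\nu}$.
- If $s-\nu=1$, the derivatives of order $\nu+1$ of the terms are uniformly bounded. They are supported in the disjoint sets $\{w_j/2\le\max(|y-x|,|y'-x|)\le w_j\}$. So the derivatives of order $\nu$ of the series are Lipschitz.

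Thus the process belongs to $\mathcal P(s,r)$.

*Step 4: a sample with one long visit.* Fix a small $\epsilon>0$, and let $j\to\infty$. The constants below do not depend on $\epsilon$, although how large $j$ must be does. Put
$$n=n_j=\lfloor\epsilon L_j/\pi_j\rfloor,\qquad\mu=L_j/n,\qquad\zeta=w_j^{s+1},\qquad\Delta=\zeta/\sqrt\epsilon.$$
Then $\mu\ge\pi_j/\epsilon$, $\mu\sim\pi_j/\epsilon$, $\pi_j=\zeta w_j$, and
$$n\zeta^3\sim\epsilon Q_j,\qquad n\Delta^3\sim\epsilon^{-1/2}Q_j.\tag{5.13}$$
Define $\Lambda'_t$ like $\Lambda_t$, but using only the levels below $j$. Let $E_j$ be the event that the following three statements hold.

1. Exactly one $\xi_u^{(j)}$ with $2-L_j\le u\le n$ equals one, and its index lies in $[1,n-L_j+1]$.
2. No level above $j$ is active at any of the times $1,\dots,n$.
3. For every $0\le i<j$, the frequency of the value $i$ among $\Lambda_1',\dots,\Lambda'_n$ is within $n^{-2/5}$ of $P(\Lambda'_0=i)$.

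The first statement has probability tending to $\epsilon e^{-\epsilon}$. The second fails with probability at most $n\sum_{i>j}\pi_i\le2H_{j+1}^2w_{j+1}$. The sequence $\Lambda'$ is $L_{j-1}$-dependent, so by Chebyshev's inequality the third fails with probability at most $2jL_{j-1}n^{-1/5}$. By (5.12), $P(E_j)\to\epsilon e^{-\epsilon}$.

On $E_j$, the value $j$ has frequency $\mu$ among $\Lambda_1,\dots,\Lambda_n$, and larger values do not occur. Each value $i<j$ has frequency within $\mu+n^{-2/5}+2\pi_j$ of $p_i$. Put $\bar\phi=n^{-1}\sum_{t=1}^n\phi_{\Lambda_t}$. Since $\sum_{i<j}\sup\phi_i\le CH_j$,
$$|\bar\phi-f-\mu\phi_j|\le CH_j(\mu+n^{-2/5}+2\pi_j)+\sum_{i\ge j}\pi_i\sup\phi_i\le C\zeta\tag{5.14}$$
for large $j$. Indeed, the sum is at most $C\zeta$. The first term is $o(\zeta)$ by (5.12), because $\mu/\zeta\sim w_j/\epsilon$ and $n^{-2/5}/\zeta=n^{-1/15}(n\zeta^3)^{-1/3}$. In particular, $\bar\phi\le2$ for large $j$.

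*Step 5: the effect on the estimator.* For both choices of $\phi$, the integral $\int_x^{x+\zeta}\phi_j$ is a fixed positive multiple of $\zeta/w_j$ when $j$ is large. So $\mu\int_x^{x+\zeta}\phi_j\ge c_1\Delta^2$ for a constant $c_1>0$. For $0<t\le x$, (5.14) and the form of $f$ give
$$\int_{x-t}^{x+\zeta}\bar\phi-f(x)(t+\zeta)\ \ge\ \tfrac12f(x)t^2-\tfrac12\zeta^2-C\zeta(t+\zeta)+c_1\Delta^2\ \ge\ 2c_2(t^2+\Delta^2).\tag{5.15}$$
The last inequality holds with a constant $c_2>0$ when $\epsilon$ is small, because $\zeta=\sqrt\epsilon\,\Delta$.

Condition on a path $(\Lambda_t)$ arising from $E_j$, so that the observations are independent. Let
$$e(t)=F_n(x+\zeta)-F_n(x-t)-\int_{x-t}^{x+\zeta}\bar\phi.$$
After symmetrization with random signs, this process is a time-changed simple random walk given the observations. So Doob's inequality gives $E\sup_{0\le t\le u}e(t)^2\le C(u+\zeta)/n$. Taking $u=2^i\Delta$ for $i\ge0$ and summing,
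$$P\big(|e(t)|>c_2(t^2+\Delta^2)\text{ for some }t\ \big|\ \Lambda\big)\le\frac C{n\Delta^3}.$$
By (5.13), this is at most $1/2$ when $\epsilon$ is small and $j$ is large. On the complementary event, (5.15) gives, for all $0<t\le x$,
$$F_n(x+\zeta)-F_n(x-t)-f(x)(t+\zeta)\ge c_2(t^2+\Delta^2)\ge\tfrac12c_2\Delta(t+\zeta).$$
Taking $v=x+\zeta$ in (2.1), we conclude that for every sufficiently small $\epsilon$,
$$\liminf_{j\to\infty}P\big(\hat f_{n_j}(x)-f(x)\ge\tfrac12c_2\Delta\big)\ge\epsilon/4.\tag{5.16}$$

*Step 6: conclusion.* By (5.13), $n^{1/3}\Delta\sim\epsilon^{-1/6}Q_j^{1/3}$.

For (i), suppose that (2.2) holds. Then (5.16) gives a constant $c_3>0$ with $P(Z\ge c_3\epsilon^{-1/6})\ge\epsilon/4$ for all small $\epsilon$. But $Z$ has finite moments of all orders (Groeneboom, 1989), so this probability is $o(\epsilon)$. This is a contradiction.

For (ii), fix $\epsilon$. Since $Q_j\to\infty$, (5.16) shows that $n^{1/3}(\hat f_n(x)-f(x))$ is not tight.

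For (iii), fix $\epsilon$. Then $n_j$ is of order $L_j^{1+a}$, and $\Delta$ is of order $L_j^{-a(s+1)/(s+2)}$, which is the order of $n_j^{-\kappa}$. By (5.16), the error is not $o_P(n^{-\kappa})$. ∎

### 5.8 Proof of Corollary 1

By symmetry, let $x>m_0$. Let $n_\sigma(y)$ be the normal density with mean $m_0$ and standard deviation $\sigma$. On a compact subset of $(m_0,\infty)$, both $n_\sigma$ and its derivative are bounded uniformly in $\sigma>0$, and the derivative is negative. Hence $f=En_{\sigma_0}$ satisfies (A1).

Given the volatility, the observations are independent. So
$$g_k(y,y')=\mathrm{Cov}\big(n_{\sigma_0}(y),n_{\sigma_k}(y')\big),$$
and (5.1), applied to the volatility process, gives (A2) with $\gamma(k)\le C\alpha_\sigma(k)$. Applying (5.1) to the conditional probabilities of a past event and a future event gives $\alpha(k)\le4\alpha_\sigma(k)$.

If $\alpha_\sigma(k)=o(k^{-1/2})$, then $\Gamma(m)=o(m^{1/2})$, and (2.5) holds. If $\alpha_\sigma(k)=O(k^{-a})$ with $0<a\le1/2$, then $\Gamma(m)=O(m^{1-a})$, and (2.4) holds with $q=(1-a)/(1+a)$. Theorem 2 gives both assertions. ∎
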